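# Steady States of Strongly Stabilizing Controllers Are Hard to Approximate, Even with One Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbar, Hutchinson, Alizadeh and Langbort obtain $\mathcal O(\sqrt T)$ regret in online non-stochastic control against the set $\mathcal Z$ of steady states of $(\gamma,\kappa)$-strongly stabilizing affine controllers. They assume an oracle that approximately minimizes over $\mathcal Z$. We show that implementing this oracle is NP-hard for all fixed rational $\gamma\in(0,1)$ and $\kappa>1$. This holds even with one input, when $\mathcal Z$ is a line segment and only its length is unknown. For fixed $\kappa$ and small $\gamma$, the best polynomial-time approximation factor for that length is $\gamma^{-\Theta(1)}$, unless P = NP. It follows that, unless NP = RP, no efficient learner that plays only benchmark controllers has regret $\mathrm{poly}(N)T^{1-\epsilon}$ in state dimension $N$, even for one known quadratic cost. The same is true for the standard linear-feedback benchmark under a constant disturbance. Allowing larger offsets restores efficient $\mathcal O(\sqrt T)$ regret against $\mathcal Z$. With one input, the enlargement needed is again $\gamma^{-\Theta(1)}$.

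## I. Introduction

In *online non-stochastic control* (ONC), a learner steers a known linear system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^N,\ u_t\in\mathbb R^M, \tag{1}$$
and pays convex costs $f_t(x_t)$ that it sees only after acting. Its total cost is compared with that of a class of controllers. The usual class is the set $\mathcal K$ of *strongly stabilizing* gains [2], [3]. Their closed loops contract by a factor $1-\gamma$ after a change of coordinates with condition number at most $\kappa$.

Hebbar and Langbort [4] proposed comparing instead with the best steady state that a constant input can hold. Hebbar, Hutchinson, Alizadeh and Langbort [1] enlarged this benchmark to the set $\mathcal Z$ of steady states of controllers $u=-Kx+v$, with $K\in\mathcal K$ and a bounded offset $v$. Their algorithm has $\mathcal O(\sqrt T)$ regret and plays only controllers of this form. It needs two subroutines: one approximately minimizes a function over $\mathcal Z$, and the other finds a controller that holds the resulting point. They identify the non-convexity of $\mathcal Z$ as the difficulty, and their simulations replace $\mathcal K$ by a finite bank of gains.

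There is reason to hope for an efficient general method. A change of variables turns strong stabilization into a linear matrix inequality. With one input, $\mathcal Z$ is even convex, being a segment of a known line. This suggests a basic question: *can one compute how far strongly stabilizing feedback can move the steady state?*

We show that one cannot, even approximately, unless P = NP. The result separates learners that stay in the benchmark class from those that may leave it. Both can attain $\mathcal O(\sqrt T)$ regret, but unless NP = RP only the latter can do so efficiently.

### A. Other related literature

For quadratic costs and zero-mean stochastic noise, Cohen et al. [2] learn strongly stable gains efficiently by semidefinite programming. For adversarial disturbances, Agarwal et al. [3] pass to the larger class of disturbance-action controllers. Xu's recent general reduction [5] also allows play outside the benchmark class. Corollary 11 shows that some such relaxation is necessary.

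The closest hardness results concern constrained stabilization. Blondel and Tsitsiklis [6] proved NP-hardness when the entries of the gain have prescribed bounds. Static output feedback was recently shown NP-hard without such bounds [7], [8], including with one input [9], [10]. In those problems the number of linear restrictions on the state-feedback gain grows with the dimension, and feasibility itself is hard. Here the full state is measured and a feasible gain is easy to find. We show that optimizing *one* linear functional over $\mathcal K$ is hard, with a gap independent of the dimension. We know of no earlier hardness result for $\mathcal K$ or $\mathcal Z$.

Several of our tools are classical. We eliminate the gain with Parrott's theorem [11], in the manner of LMI synthesis [12]. Loewner-type matrices with a free diagonal come from boundary interpolation [13]. Poljak and Rohn [14] reduced Max-Cut to a matrix problem with interval parameters. The new step is to realize such a problem through the single condition-number bound in the definition of $\mathcal K$, and to amplify its gap across frequency scales.

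### B. Paper Roadmap

Section II defines the benchmark and the computational model. Section III describes $\mathcal Z$ and gives an algorithm that needs no oracle. Section IV states the hardness theorem, and Section V derives its consequence for regret. The appendix treats disturbances and contains the full reduction.

## II. Problem Setup

We take $x_1=0$, and $w_t=0$ except in Appendix A. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. Write $\rho=1-\gamma$ and $A_K=A-BK$.

### A. Notion of Regret

**Definition 1 (Strongly stabilizing gains [1]).** Let $\gamma\in(0,1]$ and $\kappa\ge1$. The set $\mathcal K$ consists of the gains $K$ for which some $H$ satisfies $\|HA_KH^{-1}\|\le\rho$ and $\|H\|\|H^{-1}\|\le\kappa$.

**Definition 2 (Steady-state benchmark [1]).** For an offset set $\mathcal U$, let
$$\mathcal Z=\{z: z=A_Kz+Bv,\ K\in\mathcal K,\ v\in\mathcal U\},\qquad
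\mathcal R_{\mathcal Z}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{z\in\mathcal Z}\sum_{t=1}^Tf_t(z).$$
The oracle $\mathbb O_\epsilon(f,\mathcal Z)$ returns a point of $\mathcal Z$ with cost at most $\min_{\mathcal Z}f+\epsilon$.

Our lower bounds tolerate small errors in the stability requirement. We write $\mathcal K^\delta$ and $\mathcal Z^\delta$ for the larger sets with parameters $(\gamma-\delta,\kappa+\delta)$.

**Definition 3 (Proper learner).** A learner is *$(\beta,\delta)$-proper* if its inputs always have the form $u_t=-K_tx_t+v_t$, with $K_t\in\mathcal K^\delta$ and $v_t\in\beta\mathcal U$. It may randomize and may switch at every step.

The algorithm of [1] is $(1,0)$-proper.

### B. Assumptions

**Assumption 4.** All data are rational, $B\neq0$ and $\mathcal K\ne\emptyset$. The set $\mathcal U$ is the Euclidean unit ball.

A learner is *efficient* if it runs in time polynomial in $T$ and in the encoding length of the data. Unless stated otherwise, $\gamma$ and $\kappa$ are fixed.

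Since $\|A_K^j\|\le\kappa\rho^j$, every $K\in\mathcal K$ satisfies
$$\|(I-A_K)^{-1}\|\le\sum_{j\ge0}\|A_K^j\|\le\kappa/\gamma,\qquad \|I-A_K\|\le2\kappa. \tag{2}$$

## III. The Benchmark Set and an Online Control Algorithm

Let $\mathcal S=\{z:(I-A)z\in\operatorname{range}B\}$. For every $K\in\mathcal K$ we have $\mathcal S=(I-A_K)^{-1}\operatorname{range}B$. Changing the gain therefore adds no steady-state directions, and
$$\mathcal Z\subseteq\mathcal C\triangleq\{z\in\mathcal S:\|z\|\le D\},\qquad D=\kappa\|B\|/\gamma. \tag{3}$$
If $M=1$, then $\mathcal Z$ is a segment centered at the origin. By (2), its half-length lies between $\|B\|/(2\kappa)$ and $\kappa\|B\|/\gamma$. Approximating it within a factor $2\kappa^2/\gamma$ is thus trivial.

To describe $\mathcal Z$ exactly, call a symmetric matrix $X$ a *certificate* if
$$I\preceq X\preceq\kappa^2I, \tag{4}$$
$$c^\top AXA^\top c\le\rho^2c^\top Xc\quad\text{for all }c\in\ker B^\top. \tag{5}$$

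**Lemma 5 (Eliminating the gain).** Let $z\in\mathcal S$ and $v\in\mathbb R^M$. Some $K\in\mathcal K$ satisfies $z=A_Kz+Bv$ if and only if some certificate satisfies
$$\|z-Bv\|_{X^{-1}}\le\rho\|z\|_{X^{-1}}. \tag{6}$$

*Proof.* Normalize $\|H\|=1$ and put $X=(H^\top H)^{-1}$. Then $K\in\mathcal K$ means that, for some $X$ obeying (4), $A_K$ has norm at most $\rho$ with respect to $\|\cdot\|_{X^{-1}}$. Necessity follows because $A_K^\top c=A^\top c$ on $\ker B^\top$ and $A_Kz=z-Bv$.

For sufficiency, use coordinates in which $X=I$. Split the domain as $\operatorname{span}z\oplus z^\perp$ and the codomain as $\ker B^\top\oplus\operatorname{range}B$. The first block row of $A_K$ is fixed, and the second can be chosen freely. The condition $A_Kz=z-Bv$ fixes the first block column, consistently with the first row because $z\in\mathcal S$. Parrott's theorem [11] states that
$$\min_Z\left\|\begin{bmatrix}M_{11}&M_{12}\\M_{21}&Z\end{bmatrix}\right\|=\max\left\{\big\|[M_{11}\ \ M_{12}]\big\|,\ \left\|\begin{bmatrix}M_{11}\\M_{21}\end{bmatrix}\right\|\right\}.$$
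By (5) and (6), both terms on the right are at most $\rho$. ∎

*Remark 1.* The non-convexity anticipated in [1] does occur. Take $\kappa=1$, $A=0$ and $B=\operatorname{diag}(1,b)$ with $0<b<\rho/(1+\rho)$. By (6), the two points $(\pm1,\rho)/(1-\rho^2)$ lie in $\mathcal Z$ and their midpoint does not.

**Proposition 6 (Easy parameters).** Suppose $\kappa=1$ or $\gamma=1$, and let $f$ be a polynomial of degree at most two. A point within $\epsilon$ of $\mathcal Z$, with cost at most $\min_{\mathcal Z}f+\epsilon$, can be found in time polynomial in the input length and $\log(1/\epsilon)$.

*Proof.* In both cases we may take $X=I$. We then minimize over $(z,v)\in\mathcal S\times\mathbb R^M$ subject to $\|z-Bv\|^2\le\rho^2\|z\|^2$, $\|v\|^2\le1$ and a redundant bounding ball. Bienstock [15] solves quadratic programs with a fixed number of quadratic constraints, one strictly convex, in the stated time. His output has additive error $\epsilon'$ in the objective and the constraints.

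For each $v$, the first constraint defines a nonempty ball in $\mathcal S$. A violation by $\epsilon'$ leaves $z$ within $\sqrt{\epsilon'/(1-\rho^2)}$ of this ball. Dividing $(z,v)$ by $\sqrt{1+\epsilon'}$ then repairs the second constraint. It remains to take $\epsilon'$ small enough. ∎

The inclusion (3) also lets a learner avoid the oracle altogether, by running the algorithm of [4] on $\mathcal C$.

> **Algorithm 1 (Hebbar and Langbort [4], on the set $\mathcal C$).** Fix $K_0\in\mathcal K$, a step size $h$, and $z_1=0$. At each time $t$:
> 1. Solve $Bv_t=(I-A_{K_0})z_t$ and apply $u_t=-K_0x_t+v_t$.
> 2. Let $z_{t+1}$ be the projection of $z_t-h\nabla f_t(x_t)$ onto $\mathcal C$.

**Proposition 7.** Let the costs be convex, with gradients bounded by $L$ on the ball of radius $3D\kappa/\gamma$. For a suitable $h$, Algorithm 1 has $\mathcal R_{\mathcal Z}(T)\le LD\sqrt{(1+2\kappa/\gamma)T}$. If $M=1$, it is $(2\kappa^2/\gamma,0)$-proper.

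*Proof.* We follow [4]. The error $e_t=x_t-z_t$ obeys $e_{t+1}=A_{K_0}e_t-(z_{t+1}-z_t)$. By (2), $\|e_t\|\le2D\kappa/\gamma$, so the gradient bound applies at $x_t$. Hence also $\|e_t\|\le hL\kappa/\gamma$. Convexity and the standard gradient descent bound [16] give regret at most $D^2/(2h)+hL^2T(\frac12+\frac\kappa\gamma)$ against every point of $\mathcal C$. Now optimize $h$. Finally, (2) gives $\|Bv_t\|\le2\kappa D$. ∎

A gain $K_0\in\mathcal K^\delta$ can be computed by semidefinite programming in the variables $X$ and $KX$. For $\delta\le\gamma/2$, using it changes these bounds only by constant factors.

## IV. Hardness Result

All parameters not covered by Proposition 6 are hard.

**Theorem 8.** Fix rational $\kappa>1$ and $\gamma\in(0,1)$. There are constants $\alpha>1$ and $C\ge1$ for which the following problem is NP-hard. The input is a single-input pair $(A,B)$ with $\mathcal K\neq\emptyset$ and a point $z^\star\in\mathcal S$, where $\|A\|\le\kappa$, $\|B\|\le2\kappa$ and $1\le\|z^\star\|\le2$. With $\delta=(\gamma/N)^C$, distinguish between:

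- **Yes:** $z^\star=A_Kz^\star+B$ for some $K\in\mathcal K$, so that $[-z^\star,z^\star]\subseteq\mathcal Z$.
- **No:** $\mathcal Z^\delta\subseteq\alpha^{-1}[-z^\star,z^\star]$.

Moreover, there is $c_\kappa>0$, depending only on $\kappa$, such that $\alpha\ge\gamma^{-c_\kappa}$ whenever $\gamma\le c_\kappa$. If $\gamma$ is part of the input, approximating the length of $\mathcal Z$ within a factor $2^{N^{1-\epsilon}}$ is NP-hard for every $\epsilon\in(0,1)$.

*Proof.* (Sketch; the full proof is in Appendices B–D.) The plant couples a two-state delay line to a bank of oscillators. The delay line has gain $\rho\kappa$, which uses up the allowed condition number and fixes two rows of every certificate. Inequality (5) then says that a matrix of trace zero is positive semidefinite, so it is an equation. This equation determines the certificate up to one number per oscillator.

The oscillators come in pairs of nearby frequencies, one pair for each vertex of a graph. A distant steady state requires both numbers of a pair to lie at the same end of their allowed range, and these choices define a cut. The edges are encoded in the state coordinates. There, (4) keeps the endpoints of an uncut edge slightly away from the ends of the range. The length of $\mathcal Z$ therefore reveals the maximum cut.

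For small $\gamma$, we repeat the oscillator bank at $\Theta(\log(1/\gamma))$ frequency scales. The length is then governed by a ratio of determinants, and the gaps multiply. ∎

Both subroutines of [1] are therefore hard.

**Corollary 9.** Let $\gamma,\kappa,\alpha$ be as in Theorem 8. Unless P = NP, neither of the following can be done in polynomial time, even with one input.

(a) Implement $\mathbb O_\epsilon(f,\mathcal Z)$ for a fixed $\epsilon<(1-1/\alpha)^2$, either for 1-Lipschitz linear costs or for costs $\|x-z^\star\|^2$.

(b) Given $z\in\mathcal Z$, find $(K,v)\in\mathcal K\times\mathcal U$ whose steady state is within $\frac12(1-1/\alpha)$ of $z$.

*Proof.* For (a), the minimum of $-\langle z^\star,x\rangle/\|z^\star\|^2$ is at most $-1$ in the Yes case and at least $-1/\alpha$ in the No case. The minimum of $\|x-z^\star\|^2$ is $0$ in the Yes case and at least $(1-1/\alpha)^2$ in the No case.

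For (b), run the supposed algorithm on $z^\star$ with its time limit. Check the offset and the steady state of its output. Then consider the convex problem of minimizing $\lambda_{\max}(A_KXA_K^\top-\rho^2X)$ subject to (4). Its value is at most $0$ if $K\in\mathcal K$ and exceeds $2\rho\delta$ if $K\notin\mathcal K^\delta$. The ellipsoid method separates these cases in polynomial time. A Yes instance passes all the checks, and a No instance cannot. ∎

In particular, unless P = NP, any polynomial-time rule for choosing a bank of gains recovers at most a fraction $1/\alpha$ of the segment on some plants. This is a worst-case statement, and it is consistent with the good results on the three-state example in [1].

*Remark 2.* The condition-number bound is essential. For one input,
$$(I-A_K)^{-1}B=\operatorname{adj}(I-A)B/\det(I-A_K).$$
If the pair is controllable and $\kappa$ is unrestricted, pole placement gives $\inf\det(I-A_K)=\gamma^N$. The length is thus easy to compute at $\kappa=1$ and at $\kappa=\infty$.

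## V. Regret Result

A different proper learner might avoid the two subroutines, for instance by switching gains rapidly. The next theorem rules this out.

**Theorem 10.** Let $\gamma,\kappa,\alpha,\delta$ be as in Theorem 8, and fix $1\le\beta<\alpha$ and $\epsilon>0$. Unless NP = RP, no efficient $(\beta,\delta)$-proper learner guarantees
$$\mathbb E[\mathcal R_{\mathcal Z}(T)]\le\mathrm{poly}(N)\,T^{1-\epsilon}.$$
This holds even with one input and a single cost $f(x)=\|x-z^\star\|^2$ announced in advance.

*Proof.* Run the learner on an instance from Theorem 8, and first suppose it is a No instance. Let $z$ be the steady state of $(K_t,v_t)$. Then $z\in\beta\mathcal Z^\delta$, so $\|z-z^\star\|\ge1-\beta/\alpha$. We also have $(I-A_{K_t})(x_t-z)=x_t-x_{t+1}$, and $\|(I-A_{K_t})^{-1}\|\le4\kappa/\gamma$ because $\delta\le\gamma/2$. Thus
$$1-\frac\beta\alpha\le\|x_t-z^\star\|+\frac{4\kappa}\gamma\|x_t-x_{t+1}\|\le\frac{9\kappa}\gamma\max\{\|x_t-z^\star\|,\|x_{t+1}-z^\star\|\}.$$
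So $f(x_t)+f(x_{t+1})\ge c_0$ for a rational constant $c_0>0$. The total cost is always at least $c_0\lfloor T/2\rfloor$.

On a Yes instance the benchmark cost is zero. For some $T$ polynomial in $N$, the regret bound makes the expected total cost at most $\frac12c_0\lfloor T/2\rfloor$. By Markov's inequality, the total cost is below $c_0\lfloor T/2\rfloor$ with probability at least $1/2$. This decides an NP-hard problem with one-sided error. ∎

Proposition 7 and Theorem 10 together determine the price of efficiency for single-input plants. For fixed $\kappa>1$ and small $\gamma$, the offset bound must be exceeded by a factor $\gamma^{-\Omega(1)}$, and a factor $\mathcal O(\kappa^2/\gamma)$ suffices.

## VI. Conclusion

The steady-state benchmark of [1] is easy to compete with, but hard to compute and hard to match using its own controllers. The obstacle is the condition-number bound in strong stability, and it is present even when $\mathcal Z$ is convex.

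Our exponent $c_\kappa$ is very small, and its optimal value remains open. We also do not know whether hardness survives a constant relaxation of $(\gamma,\kappa)$, since our proof tolerates only an inverse-polynomial one.

## Appendix

### A. Extension to non-zero disturbances

The benchmark of [3] is the cost of the best controller $u=-Kx$, $K\in\mathcal K$, under the realized disturbances.

**Corollary 11.** Let $\gamma,\kappa,\delta$ be as in Theorem 8. Unless NP = RP, no efficient learner that plays $u_t=-K_tx_t$ with $K_t\in\mathcal K^\delta$ has expected regret $\mathrm{poly}(N)T^{1-\epsilon}$ against this benchmark. This holds for one input, one known quadratic cost and a known constant disturbance.

*Proof.* Take $w_t=B$, which acts as the offset $v_t=1$. The No case is as in Theorem 10. In the Yes case some $K\in\mathcal K$ has $x_t-z^\star=-A_K^{t-1}z^\star$, and hence total cost at most $4\kappa^2/\gamma$. The same test applies. ∎

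The definitions in [2], [3] also bound $\|K\|$, which does not affect the corollary. In our instances $\|BK\|\le2\kappa$ on $\mathcal K$, so rescaling the input while keeping the disturbance makes that bound automatic.

### B. The Hard Instance

Let $G$ be the adjacency matrix of a 3-regular graph on $n$ vertices, and let $\mathrm{mc}$ be the size of its maximum cut. There is a constant $\theta>0$ such that, given $G$ and $m\le3n/2$, it is NP-hard to distinguish $\mathrm{mc}\ge m$ from $\mathrm{mc}\le m-\theta n$ [17], [18]. By taking $n$ disjoint copies, we may assume that $n$ is a perfect square.

The construction uses a small rational constant $\eta$ and has two regimes.

- **Regime I (any fixed $\gamma$).** Set $R=\sigma=1$ and $\nu=\rho/(1+\rho^2)$.
- **Regime II (small $\gamma$).** Let $R$ be the largest integer with $\eta^{48R}\ge\gamma$. Set $\zeta=\eta^{8R}$, $\sigma=\zeta^{-2}$ and $\nu=1$, so that $\gamma\le\zeta^6$. We use this regime only when $\gamma$ is so small that $R\ge\eta^{-4}$.

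Constants in $\mathcal O(\cdot)$ depend on $\kappa$, and in Regime I also on $\gamma$. They never depend on $n$, $R$ or $\eta$, and $\eta$ is chosen small in terms of them. Matrix errors are in spectral norm unless the trace norm $\|\cdot\|_*$ is shown.

Put $k=\kappa^{-2}$ and $\mu=\frac12\big(1+k-3\eta(1-k)\big)$. In dimension $2n$, define
$$\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad E=\begin{bmatrix}0&G\\G&0\end{bmatrix},\quad Q=\Big(I+\frac\eta2E\Big)^2,\quad \hat p=\frac1{\sqrt n}\begin{bmatrix}\mathbf 1\\\mu\eta^2\mathbf 1\end{bmatrix},\quad\hat q=\Sigma\hat p,$$
$$\tau_i=1+\frac{\eta^4i}{2n},\qquad\tau_{n+i}=1+\frac{\eta^4(i+\eta^2)}{2n}\qquad(1\le i\le n).$$
For indices $a=(\ell,j)$ with $0\le\ell<R$ and $1\le j\le2n$, set
$$\omega_a=\eta^{8\ell}\tau_j,\qquad p_a=\sigma\eta^{4\ell+4}\hat p_j,\qquad q_a=\sigma^{-1}\eta^{4\ell+4}\hat q_j.$$
The $\omega_a$ are positive and distinct. With $\Omega=\operatorname{diag}(\omega_a)$, let
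$$J=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},\qquad\Phi=\begin{bmatrix}p\\0\end{bmatrix},\qquad\Psi=\begin{bmatrix}0\\q\end{bmatrix}.$$
The plant has state $(y,\xi,\xi')\in\mathbb R^{4nR}\times\mathbb R\times\mathbb R$, so $N=4nR+2$. It evolves by
$$\begin{aligned}(I+J)y_{t+1}&=\rho(I-J)y_t-(\Phi+\Psi)u_t+\tfrac\rho\kappa(\Phi-\Psi)\xi_t',\\ \xi_{t+1}&=u_t,\qquad\qquad\xi'_{t+1}=\rho\kappa\,\xi_t.\end{aligned} \tag{7}$$

The instance is this plant written in the coordinates $x=\bar Q^{1/2}(y,\xi,\xi')$, where $\bar Q=\operatorname{diag}(I_{2R}\otimes Q,1,1)$. All entries are rational and computable in polynomial time. We calculate in the coordinates of (7). There (5) and (6) keep their form, and (4) becomes
$$\bar Q^{-1}\preceq X\preceq\kappa^2\bar Q^{-1}. \tag{8}$$
Let $\lambda=(1-\rho)/(1+\rho)$. The input vector and the equilibrium for $u=1$ are $B=(B_y,1,0)$ and $s=(s_y,1,\rho\kappa)$, where
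$$B_y=-(I+J)^{-1}(\Phi+\Psi),\qquad(1+\rho)s_y=-(\lambda I+J)^{-1}\big[(1-\rho^2)\Phi+(1+\rho^2)\Psi\big]. \tag{9}$$

Finally, define symmetric matrices $W$ and $\Delta$ by $W_{aa}=0$ and
$$W_{ab}=\frac{p_aq_b-q_ap_b}{2(\omega_b-\omega_a)}\quad(a\ne b),\qquad\Delta_{ab}=\frac{p_aq_b+q_ap_b}{2(\omega_a+\omega_b)}.$$
Call a diagonal matrix $\Pi=\operatorname{diag}(\Pi_0,\dots,\Pi_{R-1})$, with blocks of size $2n$, *admissible* if its diagonal entries lie in $[k/2,2]$. For such $\Pi$, put
$$Y_\pm=\Pi^{-1}+W\pm\Delta,\qquad X(\Pi)=\operatorname{diag}(Y_+,Y_-,1,\kappa^2),\qquad\chi=\det Y_+/\det Y_-.$$
Comparing entries gives
$$Y_+\Omega-\Omega Y_-=pq^\top. \tag{10}$$

### C. Some Helpful Lemmas

For $\Lambda=\operatorname{diag}(\pi,\pi')$ with $\pi,\pi'\in\mathbb R^n$, define
$$\phi(\Lambda)=\frac1n\sum_i\big[\pi_i\pi_i'-\mu(\pi_i+\pi_i')\big],\qquad\bar\phi(m)=-k+\eta(1-k^2)\frac mn.$$

**Lemma 12 (Cuts).** Fix a constant $C_1>0$.

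(a) If $kQ-C_1\eta^2I\preceq\Lambda\preceq Q+C_1\eta^2I$, then $\phi(\Lambda)\le\bar\phi(\mathrm{mc})+\mathcal O(\eta^2)$.

(b) Some $\Lambda$ with diagonal entries in $[k,1]$ satisfies $kQ+C_1\eta^2I\preceq\Lambda\preceq Q-C_1\eta^2I$ and $\phi(\Lambda)\ge\bar\phi(\mathrm{mc})-\mathcal O(\eta^2)$.

*Proof.* Note that $Q=I+\eta E+\mathcal O(\eta^2)$.

(a) Let $r=(\pi+\pi')/2$, and write $r=t+k\bar t$ with $\bar t=\mathbf 1-t$. The diagonal entries of the hypothesis put each $t_i$ within $\mathcal O(\eta^2)$ of $[0,1]$. Test the upper bound on $(t,-t)$ and the lower bound on $(\bar t,\bar t)$:
$$\sum_it_i^2(1-r_i)\ge\eta\,t^\top Gt-\mathcal O(\eta^2n),\qquad\sum_i\bar t_i^{\,2}(r_i-k)\ge k\eta\,\bar t^\top G\bar t-\mathcal O(\eta^2n).$$
Here $1-r_i=(1-k)\bar t_i$ and $r_i-k=(1-k)t_i$. Adding the inequalities and multiplying by $1-k$ gives
$$\sum_i(1-r_i)(r_i-k)\ge\eta(1-k)\big[t^\top Gt+k\,\bar t^\top G\bar t\big]-\mathcal O(\eta^2n). \tag{11}$$
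Since $G\mathbf 1=3\mathbf 1$, the bracket equals $3\sum_ir_i-(1+k)t^\top G\bar t$. So (11) rearranges to
$$\frac1n\sum_i(r_i^2-2\mu r_i)\le\bar\phi(t^\top G\bar t)+\mathcal O(\eta^2).$$
The left side is at least $\phi(\Lambda)$, because $\pi_i\pi_i'\le r_i^2$. The function $t^\top G\bar t$ is affine in each $t_i$ and equals the cut size on $\{0,1\}^n$. It is therefore at most $\mathrm{mc}+\mathcal O(\eta^2n)$.

(b) Let $S$ be one side of a maximum cut. Let $d_i$ count the neighbors of $i$ on its own side. Take $\pi=\pi'=r$, where
$$r_i=1-\eta d_i-C_2\eta^2\quad(i\in S),\qquad r_i=k+k\eta d_i+C_2\eta^2\quad(i\notin S).$$
On the subspaces $\{(x,\pm x)\}$, the matrix $I+\eta E-\Lambda$ acts as $\operatorname{diag}(\mathbf 1-r)\pm\eta G$. Its block on $S$ is at least $C_2\eta^2I$ by diagonal dominance. Its block on the complement is at least $\frac{1-k}2I$, and its off-diagonal block has norm at most $3\eta$. Using $6\eta xx'\le\frac{36\eta^2}{1-k}x^2+\frac{1-k}4x'^2$, we get
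$$I+\eta E-\Lambda\succeq\Big(C_2-\frac{36}{1-k}\Big)\eta^2I.$$
The same bound holds for $\Lambda-k(I+\eta E)$, with the two sides of the cut exchanged. A large constant $C_2$ gives the required inequalities.

With $t=\mathbf 1_S$, we have $r_i=t_i+k\bar t_i+\mathcal O(\eta)$, and the two sides of (11) agree up to $\mathcal O(\eta^2n)$. The rearrangement in (a) then gives the value of $\phi$. ∎

**Lemma 13 (Determinant ratio).** For admissible $\Pi$, we have $Y_\pm^{-1}=\Pi+\mathcal O(\eta^2)$ and
$$\chi=1+q^\top Y_-^{-1}\Omega^{-1}p,\qquad\ln\chi=-\eta^{10}\sum_\ell\phi(\Pi_\ell)+\mathcal O(R\eta^{12}).$$

*Proof.* Within one scale $\ell$, the only nonzero entries of $W$ are those in positions $(i,n+j)$ and their transposes. They equal
$$\frac{(1-\mu^2\eta^4)\,\eta^4}{j-i+\eta^2}.$$
Hilbert's inequality [19] says that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Adding $\eta^2$ to these denominators changes the entries by $\mathcal O((j-i)^{-2})$, and hence the norm by $\mathcal O(1)$. So each diagonal block of $W$ is $\eta^2\Sigma+\mathcal O(\eta^4)$.

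For the remaining blocks we use an elementary bound. Suppose $Z_{jj'}=Z^0_{jj'}/(1+e_j+e'_{j'})$ with all $e_j,e'_{j'}=\mathcal O(\eta^4)$. Then $Z=Z^0-\operatorname{diag}(e)Z-Z\operatorname{diag}(e')$, so $\|Z-Z^0\|_*=\mathcal O(\eta^4)\|Z^0\|_*$.

Between scales $\ell$ and $\ell+d$ with $d\ge1$, the entries of $W$ and $\Delta$ are, up to sign,
$$\eta^{8+4d}\,\frac{\hat p_j\hat q_{j'}\mp\hat q_j\hat p_{j'}}{2(\tau_j\mp\eta^{8d}\tau_{j'})}.$$
These blocks therefore have trace norm $\mathcal O(\eta^{8+4d})$. By the same bound, each diagonal block of $\Delta$ is within $\mathcal O(\eta^{12})$ of $\Delta_0=\frac14\eta^8(\hat p\hat q^\top+\hat q\hat p^\top)$ in trace norm. Summing over $d$ gives
$$W=\eta^2I_R\otimes\Sigma+\mathcal O(\eta^4),\qquad\|\Delta\|=\mathcal O(\eta^8),\qquad\|\Delta-I_R\otimes\Delta_0\|_*=\mathcal O(R\eta^{12}).$$
Consequently, for $|t|\le1$,
$$(\Pi^{-1}+W+t\Delta)^{-1}=\Pi-\eta^2\Pi(I_R\otimes\Sigma)\Pi+\mathcal O(\eta^4).$$
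This proves the claim about $Y_\pm^{-1}$. Taking determinants in $Y_+\Omega=\Omega(Y_-+\Omega^{-1}pq^\top)$, which is (10), gives the formula for $\chi$. Since $\|\Delta\|_*=\mathcal O(R\eta^8)$,
$$\ln\chi=\int_{-1}^1\operatorname{tr}\big[(\Pi^{-1}+W+t\Delta)^{-1}\Delta\big]dt=\eta^8\sum_\ell\hat p^\top(\Pi_\ell-\eta^2\Pi_\ell\Sigma\Pi_\ell)\hat q+\mathcal O(R\eta^{12}).$$
By the definitions of $\hat p$ and $\hat q$, each summand equals $-\eta^2\phi(\Pi_\ell)+\mathcal O(\eta^6)$. ∎

From now on, $\mathsf P$ denotes a quantity bounded by $(N/\gamma)^{C'}$. The exponent may change from line to line and may depend on $\eta$ and the constants above, but not on $\delta$. The norms of $A,B,s,p,q$ are at most $\mathsf P$. So are $1/\omega_a$ and $1/|\omega_a-\omega_b|$ for $a\ne b$.

**Lemma 14 (Rigidity).** Every $X(\Pi)$ satisfies (5) with equality. Conversely, let $X'$ be a certificate for $(\gamma-\delta,\kappa+\delta)$, where $\delta\le\eta$. Then $\|X'-X(\Pi)\|\le\mathsf P\sqrt\delta$ for some admissible $\Pi$.

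*Proof.* The vectors of $\ker B^\top$ are $c=\big((I+J)^\top g,\ (\Phi+\Psi)^\top g,\ t\big)$, with $g$ and $t$ arbitrary. By (7),
$$A^\top c=\rho\big((I-J)^\top g,\ \kappa t,\ \kappa^{-1}(\Phi-\Psi)^\top g\big).$$
For $X=\operatorname{diag}(Y,1,\kappa^2)$, it follows that
$$\rho^2c^\top Xc-c^\top AXA^\top c=2\rho^2g^\top\mathcal M(Y)g,\qquad\mathcal M(Y)=JY+YJ^\top+\Phi\Psi^\top+\Psi\Phi^\top. \tag{12}$$
If $Y$ has diagonal blocks $Y_1,Y_2$ and upper right block $Y_0$, then
$$\mathcal M(Y)=\begin{bmatrix}\Omega Y_0^\top+Y_0\Omega&\Omega Y_2-Y_1\Omega+pq^\top\\ Y_2\Omega-\Omega Y_1+qp^\top&-\Omega Y_0-Y_0^\top\Omega\end{bmatrix}.$$
This matrix always has trace zero. By (10) it vanishes at $Y=\operatorname{diag}(Y_+,Y_-)$, which proves the first claim.

Now apply the relaxed form of (5) to $X'$ with $g=0$. This gives $\rho^2\kappa^2X'_{\xi\xi}\le(\rho+\delta)^2X'_{\xi'\xi'}$. The relaxed form of (8) gives $X'_{\xi\xi}\ge1$ and $X'_{\xi'\xi'}\le(\kappa+\delta)^2$. Both of these bounds are therefore tight up to $\mathcal O(\delta)$.

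A positive semidefinite matrix $Z$ satisfies $\|Ze\|^2\le\|Z\|\,e^\top Ze$. Apply this to $X'-\bar Q^{-1}$ at the coordinate $\xi$, and to $(\kappa+\delta)^2\bar Q^{-1}-X'$ at the coordinate $\xi'$. We obtain
$$X'=\operatorname{diag}(Y,1,\kappa^2)+\mathcal O(\sqrt\delta),$$
where $Y$ is the leading block of $X'$. By (12), $\mathcal M(Y)\succeq-\mathsf P\sqrt\delta\,I$. Since its trace is zero, $\|\mathcal M(Y)\|\le\mathsf P\sqrt\delta$.

Put $V=(Y_1+Y_2)/2$ and $V'=(Y_1-Y_2)/2$. Up to errors $\mathsf P\sqrt\delta$, the entries of $\mathcal M(Y)$ give
$$\omega_b(Y_0)_{ab}+\omega_a(Y_0)_{ba}=0,\qquad\omega_a(Y_0)_{ab}+\omega_b(Y_0)_{ba}=0,$$
$$(\omega_b-\omega_a)V_{ab}+(\omega_a+\omega_b)V'_{ab}=p_aq_b.$$
The first two equations force $Y_0=0$. The symmetric and antisymmetric parts of the third force $V'=\Delta$ and $V_{ab}=W_{ab}$ for $a\ne b$. Solving them requires only division by $\omega_a+\omega_b$ and by nonzero differences $\omega_a-\omega_b$, so the errors remain $\mathsf P\sqrt\delta$. Let $\Pi^{-1}$ be the diagonal of $V$. The relaxed form of (8) makes $\Pi$ admissible. ∎

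**Lemma 15 (Smallest offset).** Let $\Pi$ be admissible, write $|x|=\|x\|_{X(\Pi)^{-1}}$, and put
$$F_\Pi(v)=|s-vB|^2-\rho^2|s|^2.$$
This quadratic has leading coefficient at least $1$ and roots $0<v_-<v_+$, with
$$\ln\frac{v_-}{1-\rho^2}=-\nu\eta^{10}\sum_\ell\phi(\Pi_\ell)+\mathcal O(R\eta^{12}). \tag{13}$$
Every $v>0$ with $\ln\frac v{1-\rho^2}=\mathcal O(R\eta^{10})$ satisfies $v<v_+$ and $v|B|<|s|$.

*Proof.* The $\xi$ coordinates show that $|B|\ge1$ and $|s|\ge1$. Put $Y=\operatorname{diag}(Y_+,Y_-)$, and let
$$y_\pm=(s_y-vB_y)\pm\rho s_y,\qquad e_\pm=1-v\pm\rho^2.$$
Then $F_\Pi(v)=y_+^\top Y^{-1}y_-+e_+e_-$. The point $s-vB$ is the successor of $s$ under the input $1-v$, so (7) reads
$$y_-=-Jy_+-\Phi e_--\Psi e_+.$$
Let $g=Y^{-1}y_+$. Since $\mathcal M(Y)=0$, we have $-g^\top Jy_+=(g^\top\Phi)(g^\top\Psi)$. Hence
$$F_\Pi(v)=(e_+-g^\top\Phi)(e_--g^\top\Psi).$$
The second block row of $(tI+J)^{-1}$ is $(t^2I+\Omega^2)^{-1}[\,\Omega\ \ tI\,]$. Also, $\lambda(1+\rho^2)/(1-\rho^2)=(1+\lambda^2)/2$. By (9), the second factor of $F_\Pi$ is therefore $(1-\rho^2)\Gamma(\lambda)-v\Gamma(1)$, where
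$$\Gamma(t)=1+q^\top Y_-^{-1}(t^2I+\Omega^2)^{-1}\Big(\Omega p+\frac{1+t^2}2q\Big).$$
So $v_0=(1-\rho^2)\Gamma(\lambda)/\Gamma(1)$ is a root. We estimate it with Lemma 13.

In Regime I, $\Omega=I+\mathcal O(\eta^4)$ and $\|p\|,\|q\|=\mathcal O(\eta^4)$. For $0\le t\le1$, this gives
$$\Gamma(t)=1+\frac{\chi-1}{1+t^2}+\frac12q^\top Y_-^{-1}q+\mathcal O(\eta^{12}).$$
The two middle terms are $\mathcal O(\eta^8)$, and $\frac1{1+\lambda^2}-\frac12=\nu$. Thus $\ln(\Gamma(\lambda)/\Gamma(1))=\nu\ln\chi+\mathcal O(\eta^{12})$.

In Regime II, we have $\zeta\le\omega_a\le2$, $\lambda\le\zeta^6$, $\|q\|=\mathcal O(\zeta^2)$ and $\|p\|\|q\|=\math cal O(\eta^8)$. Hence
$$\Gamma(1)=1+\mathcal O(\eta^8),\qquad\Gamma(\lambda)=\chi+\mathcal O(\lambda^2\zeta^{-3}+\zeta^2)=\chi+\mathcal O(\zeta^2).$$
Moreover $\chi=e^{\mathcal O(R\eta^{10})}\ge\zeta$ and $\zeta\le\eta^8\le R\eta^{12}$. Thus $\ln(\Gamma(\lambda)/\Gamma(1))=\ln\chi+\mathcal O(R\eta^{12})$.

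In both regimes, $v_0$ satisfies (13). It remains to show that $v_0$ is the smaller root. Every $v>0$ with $\ln\frac v{1-\rho^2}=\mathcal O(R\eta^{10})$ obeys
$$v^2|B|^2<1-\rho^2. \tag{14}$$
In Regime I this follows from $|B|^2=1+\mathcal O(\eta^8)$. In Regime II it follows from $|B|^2=\mathcal O(\zeta^{-4})$, $v^2\le(1-\rho^2)^2/\zeta$ and $1-\rho^2\le2\zeta^6$.

The product of the roots is $(1-\rho^2)|s|^2/|B|^2$, which exceeds $v^2$ by (14). Taking $v=v_0$ shows that the other root is larger than $v_0$. The remaining claims follow from $v^2<v_-v_+$ and (14). ∎

### D. Proof of Theorem 8

**A large cut gives a small offset.** Let every block of $\Pi$ be the matrix from Lemma 12(b). The constant in $Y_\pm^{-1}=\Pi+\mathcal O(\eta^2)$ is uniform over admissible $\Pi$. A large enough $C_1$ therefore gives
$$k(I_R\otimes Q)\preceq Y_\pm^{-1}\preceq I_R\otimes Q,$$
which is (8). By Lemma 14, $X(\Pi)$ is a certificate.

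By Lemma 5, for each $v\in[v_-,v_+]$ some $K\in\mathcal K$ satisfies $s=A_Ks+Bv$. In particular, $\mathcal K\ne\emptyset$ for every graph. Lemmas 12(b) and 15 give
$$\ln\frac{v_-}{1-\rho^2}\le-\nu R\eta^{10}\bar\phi(\mathrm{mc})+\mathcal O(R\eta^{12}). \tag{15}$$

**A small offset requires a large cut.** Take any $K\in\mathcal K^\delta$ and put $v_K=1+Ks$, so that $s=A_Ks+Bv_K$. Lemma 5 gives a relaxed certificate $X'$ with
$$\|s-v_KB\|_{X'^{-1}}\le(\rho+\delta)\|s\|_{X'^{-1}}. \tag{16}$$
Let $\Pi'$ be the admissible matrix supplied by Lemma 14, and let $v'_-$ be the smaller root of $F_{\Pi'}$. Take $\delta=(\gamma/N)^C$ with $C$ large. By Lemma 13 and the relaxed form of (8), every block of $\Pi'$ then satisfies the hypothesis of Lemma 12(a).

Both vectors in (16) have norm at most $\mathsf P$, so $F_{\Pi'}(v_K)\le\mathsf P\sqrt\delta$. For $v\le v'_-$, we have $F_{\Pi'}(v)\ge(v'_--v)^2$. Hence $v_K\ge v'_--\mathsf P\delta^{1/4}$. By (13), $v'_-\ge1/\mathsf P$, so a large enough $C$ makes $v_K\ge(1-\eta^{12})v'_-$. Lemmas 12(a) and 15 now give
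$$\ln\frac{v_K}{1-\rho^2}\ge-\nu R\eta^{10}\bar\phi(\mathrm{mc})-\mathcal O(R\eta^{12}). \tag{17}$$

**Combining the bounds.** The main terms of (15) and (17), evaluated at $m$ and at $m-\theta n$, differ by
$$\mathsf g=\nu(1-k^2)\theta R\eta^{11}.$$
Fix $\eta$ so small that both error terms are below $\mathsf g/8$. Compute a rational $v^\star>0$ for which $\ln\frac{v^\star}{1-\rho^2}$ is within $\mathsf g/8$ of $-\nu R\eta^{10}\bar\phi(m-\theta n/2)$. Set $z^\star=s/v^\star$ and $\alpha=e^{\mathsf g/4}$.

If $\mathrm{mc}\ge m$, then (15) and Lemma 15 give $v_-\le v^\star<v_+$. So $z^\star=A_Kz^\star+B$ for some $K\in\mathcal K$, and the instance is a Yes instance.

If $\mathrm{mc}\le m-\theta n$, then (17) gives $v_K\ge\alpha v^\star$ for all $K\in\mathcal K^\delta$. The steady state of $(K,v)$ is $(vv^\star/v_K)z^\star$. Since $|v|\le1$, the instance is a No instance.

**Normalization.** Return to the coordinates $x$. Lemma 15 and (4) give $\|B\|\le\kappa\|z^\star\|$. Multiply $B$ and $z^\star$ by a common rational factor so that $1\le\|z^\star\|\le2$. Then replace $A$ by $(I-BB^\top/\|B\|^2)A$, whose norm is $\min_K\|A_K\|\le\kappa$. Neither step changes the family of closed-loop matrices, so the Yes and No cases are preserved.

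**Size of the gap.** Regime I gives $\alpha>1$ for every fixed $\gamma\in(0,1)$. In Regime II, $\eta$ depends only on $\kappa$ and $R=\Theta(\log(1/\gamma))$. Hence $\alpha\ge\gamma^{-c_\kappa}$ for all $\gamma\le c_\kappa$, if $c_\kappa$ is small enough.

Finally, if $\gamma$ is part of the input, take $R=n^{\lceil1/\epsilon\rceil}$ and $\gamma=\eta^{48R}$. The reduction remains polynomial in $n$. Now $\ln\alpha=\Theta(R)$, while $N^{1-\epsilon}=(4nR+2)^{1-\epsilon}=o(R)$. So $\alpha>2^{N^{1-\epsilon}}$ for large $n$. ∎

## References

[1] V. Hebbar, S. Hutchinson, M. Alizadeh and C. Langbort, "Steady-state based approach to online non-stochastic control," arXiv:2604.17686, 2026.

[2] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar, "Online linear quadratic control," *ICML*, 2018.

[3] N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

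[4] V. Hebbar and C. Langbort, "Revisiting regret benchmarks in online non-stochastic control," arXiv:2504.16581, 2025.

[5] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

[6] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, 1997.

[7] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[8] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[9] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728, 2026.

[10] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[11] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Funct. Anal.*, 1978.

[12] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, 1994.

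[13] D. Sarason, "Nevanlinna–Pick interpolation with boundary data," *Integral Equations Operator Theory*, 1998.

[14] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, 1993.

[15] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, 2016.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[17] P. Berman and M. Karpinski, "On some tighter inapproximability results," *ICALP*, 1999.

[18] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, 2000.

[19] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, 1974.
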